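# A Phase Transition in Log-Concave Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator of a log-concave density on $\mathbb R^d$ selects a regular subdivision of the sample. Robeva, Sturmfels and Uhler proved that this subdivision is trivial for $d+2$ points with unit weights, and they found it to be nearly always trivial for small random samples. We determine how far this phenomenon extends. For $n$ Gaussian points with $n/d\to\alpha\in(1,\infty)$, the probability that the estimator is exactly log-linear on the convex hull tends to one if $\alpha<\alpha_*\approx6.77$, and to zero if $\alpha>\alpha_*$. The constant is explicit, and we also find the phase boundary for weighted samples. The cause is geometric: in high dimension the secondary polytope of the sample is round, and its center is displaced by the leverage scores.

## 1 Introduction

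Consider points $x_1,\dots,x_n$ that affinely span $\mathbb R^d$, with positive weights $w_1,\dots,w_n$ of total mass one. The *log-concave maximum likelihood estimator* $\hat f$ solves the problem

$$\text{maximize }\sum_{i=1}^n w_i\log f(x_i)\ \text{ over all densities $f$ with $\log f$ concave.}\tag{1}$$

By work of Cule, Samworth and Stewart [6], $\hat f$ is unique and vanishes outside the convex hull of the sample. Its logarithm is a tent function, whose linear pieces form a regular subdivision. We call $\hat f$ *flat* if there is only one piece. A flat estimator is just the uniform distribution on the convex hull, exponentially tilted to match the sample mean.

Robeva, Sturmfels and Uhler [14] connected (1) with secondary polytopes and asked which subdivision a random sample selects. For unit weights $w_i=1/n$, they proved that $\hat f$ is always flat when $n=d+2$, and that this can fail when $n=d+3$ [14, Theorems 5.1 and 5.3]. Their experiments indicate that flatness is much more common than these theorems explain.

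**Example 1.1.** Among the 20,000 samples of six Gaussian points in the plane reported in [14, Table 1], 19,413 gave a flat estimator.

We show that this is the low-dimensional trace of a sharp phase transition.

**Theorem 1.2.** *There is a constant $\alpha_*\approx6.77$ with the following property. Let $x_1,\dots,x_n$ be independent samples from a nondegenerate Gaussian distribution on $\mathbb R^d$, with unit weights. Suppose $d\to\infty$ and $n/d\to\alpha\in(1,\infty)$. Then*

$$\mathbb P(\hat f\text{ is flat})\longrightarrow\begin{cases}1&\text{if }\alpha<\alpha_*,\\0&\text{if }\alpha>\alpha_*.\end{cases}$$

To describe the constant, let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $0<\delta<1$, define $\theta>0$ and $\kappa$ by

$$\delta=\frac{\varphi(\theta)}{\theta\Phi(\theta)+\varphi(\theta)},\qquad \kappa=\frac{\theta\varphi(\theta)}{\Phi(\theta)}=\frac{\delta\theta^2}{1-\delta}.\tag{2}$$

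Theorem 1.2 is the case $\nu=0$ of the following result.

**Theorem 1.3.** *Give the sample in Theorem 1.2 deterministic weights with $\max_i|nw_i-1|\le n^{-1/2+o(1)}$ and $\sum_i(nw_i-1)^2\to\nu<\infty$. Put $\delta=1/\alpha$. The probability that $\hat f$ is flat tends to one if*

$$(1-\delta)(1-\delta+\theta^2)^2+2\delta(1-\delta)^2\nu\;<\;\pi\theta^2,\tag{3}$$

*and it tends to zero if the reverse strict inequality holds.*

The statistical theory of (1) mainly concerns fixed $d$; see the survey [15]. Grosdos et al. [10] study exact solutions, including the flat ones on the line. To our knowledge, flatness in growing dimension was not previously known for any $n>d+2$. The nearest analogue of Theorem 1.2 is the threshold of Candès and Sur [5] for existence of the estimator in logistic regression. Equation (2) is familiar from the study of facets of Gaussian polytopes [4, 7, 16].

We borrow three techniques: conditioning a random matrix on its action on a few vectors [3], the leave-one-out or cavity method [9], and adding noise to make a stable statistic nearly independent of each data point [8].

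The paper is organized as follows. Section 2 reduces flatness to the comparison of a radius with a distance. Section 3 compares random facets with a model that has independent coordinates. Section 4 computes the radius, and Section 5 computes the distance. Section 6 completes the proofs and poses open problems.

## 2 Tents and Linear Programs

From now on $\delta=d/n$ and $k=n-d$. The letters $c,C$ denote positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $f_I$ for the restriction of a vector to an index set $I$.

An event is *negligible* if its probability is at most $e^{-n^c}$ for some $c>0$ and all large $n$. We write $A\prec A'$, or $A=O_\prec(A')$, if $\{|A|>n^\eta A'\}$ is negligible for every $\eta>0$. Probabilities are joint over the sample and any auxiliary random points. Negligible sets are ignored when averaging quantities with polynomially bounded moments.

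The estimator commutes with affine maps. We therefore take a standard Gaussian sample, subtract its mean, and write $X$ for the resulting $d\times n$ matrix. Its row space $E$ is a uniformly random $d$-dimensional subspace of $\mathbf 1^\perp$, independent of $S=XX^T$. Let $\Pi=X^TS^{-1}X$ be the projection onto $E$, and put $\Pi^\perp=I-\Pi$. Let $\bar E=E+\mathbb R\mathbf 1$. Then $N=\bar E^\perp$ is the space of affine dependences.

We replace the sample by the columns of $d\Pi$, which form an affinely equivalent configuration in $E$. Their convex hull is $P=\{G\le d\}$, where

$$G(x)=\min\{\mathbf 1\cdot\lambda:\ \lambda\ge0,\ \Pi\lambda=x\}.$$

For almost every $x$ the minimizer $\lambda=\lambda(x)$ is unique. Its support $B$ is the facet of $P$ met by the ray through $x$. Write $\nabla G(x)=\xi=X^Tu$. The *slack vector* $s=\mathbf 1-\xi$ is nonnegative and vanishes exactly on $B$. Since $\mathbf 1\cdot s=n$, we have $|\xi|\le n$.

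For $y\in N$, the tent function with heights $dy_i$ is

$$h_y(x)=\max\{y\cdot\lambda:\ \lambda\ge0,\ \Pi\lambda=x,\ \mathbf 1\cdot\lambda\le d\}.$$

Let $\rho$ be the unique law on $P$ with log-linear density and mean $d\Pi w$. Define

$$F(y)=\int\big(h_y(x)-y\cdot\lambda(x)\big)\,d\rho,\qquad \Gamma=\text{the projection to $N$ of }\ dw-\int\lambda\,d\rho .$$

The function $F$ is nonnegative and sublinear. With the uniform law in place of $\rho$, it is the support function of a scaled translate of the secondary polytope [2].

**Proposition 2.1.** *The estimator is flat if and only if $F(y)\ge\Gamma\cdot y$ for all $y\in N$.*

*Proof.* A flat estimator must equal $\rho$. By [14, Proposition 2.3], problem (1) amounts to maximizing $\sum w_ih(x_i)-\int e^h$ through a concave function of the tent heights. At $\rho$ its derivatives along $\bar E$ vanish. Adding an affine function commutes with forming tents, so the derivative along the heights $dy$ is $dw\cdot y-\int h_y\,d\rho$. ∎

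Our reference law $\mu$ on $E$ has density $e^{-G}/V$, where $V=\int_Ee^{-G}$. It gives the facet $B$ a weight proportional to $|\det X_B|$. Given $B$, the coordinates $\lambda_i$ for $i\in B$ are independent standard exponentials.

Call a law with density proportional to $e^{\epsilon\cdot x}$ on $P$, where $\epsilon\in E$, *mild* if the following hold:

- $\|\epsilon\|_\infty\prec n^{-1/4}$.
- The log-likelihood ratio of the direction of $x$ under this law and under $\mu$ is $\prec1$.
- For each constant $C$, outside a negligible set of samples, all events $\{\lambda_i>C\}$ have probability bounded away from zero.

The next two theorems are proved in Sections 5 and 4, respectively.

**Theorem 2.2.** *The law $\rho$ is mild. With probability tending to one there is a unit vector $b\in N$ with $\|b\|_\infty\le n^{-0.49}$ and $|\Gamma-Rb|\le n^{-1/9}$, where $R>0$ and*

$$R^2=\tfrac12\delta(1-\delta+\theta^2)^2+\delta^2(1-\delta)\nu+o(1).$$

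**Theorem 2.3.** *Define $F$ using any mild law, and put $r=\sqrt{\pi\kappa/2}$. With probability tending to one, uniformly over unit vectors $b\in N$ with $\|b\|_\infty\le n^{-0.49}$ and all $y\in N$,*

$$F(b)=r+o(1),\qquad F(y)\ge(r-o(1))\,|b\cdot y|,\qquad F(y)\ge c|y|/\log n .$$

We close this section with two elementary facts. Mark by a prime the objects attached to the sample with the $i$th point deleted. Let $\hat x$ be that point minus the mean of the others. It is $N(0,\frac n{n-1}I)$ and independent of $X'$. Put $t=u'\cdot\hat x$. The facets that miss $i$ are the facets of the smaller polytope with $t<1$. For these, recentering gives

$$|\det X_B|=(1-t/n)|\det X'_B|,\qquad u=\frac{u'}{1-t/n},\qquad s_i=\frac{1-t}{1-t/n}.\tag{4}$$

**Lemma 2.4.** *(i) For $x\sim\mu$, we have $\mathbb P(0<s_i\le\eta)\le C\eta$.*

*(ii) Let $\lambda^\circ(x)$ be the minimizer when $\mathbf 1$ is replaced by a generic cost vector. Consider an event for its positive coordinates that has probability $p$ for $d$ independent standard exponentials. Its intersection with $\{\mathbf 1\cdot\lambda^\circ\le G+A\}$ has $\mu$-measure at most $e^Ap$.*

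*Proof.* Adding a point increases the volume. By (4), the probability in (i) is therefore at most that of $1-\eta\le t<1$, for $\eta\le1/2$. Given $u'$, the variable $t$ is a centered Gaussian, which proves (i). For (ii), the measure $e^{-\mathbf 1\cdot\lambda^\circ}dx$ has mass at most $V$. On each cone where the optimal basis is constant, it is a multiple of a product of exponentials. ∎

## 3 Random Facets

Call a subspace *spread* if each of its vectors $f$ has at least $c_0n$ coordinates with $|f_i|\ge c_0|f|/\sqrt n$. For small $c_0$, the span of $\mathbf 1$ and at most $(1-c)n$ Gaussian vectors is spread except with exponentially small probability. This is Kashin's phenomenon. Indeed, a fixed unit combination has $\ell_1$-norm below $\eta n$ with probability at most $(C\eta)^n$, whereas an $\eta$-net has only $(C/\eta)^{(1-c)n+1}$ points.

Let $\mathcal K$ be the event that $\bar E$ and $E^\perp$ are spread, and that $\bar E+\mathbb Rg$ is spread for all but an exponentially small fraction of Gaussian vectors $g$. Then $\mathbb P(\mathcal K)\ge1-e^{-cn}$.

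Let $s^0$ have independent coordinates, each zero with probability $\delta$ and otherwise $N(1,\theta^{-2})$ conditioned to be positive. They have mean $1$ and variance $(1-\delta)/\theta^2$. Put

$$\gamma(m)=\Phi(m)+\varphi(m)/\theta,\qquad V_*=\tbinom nd^{-1/2}(2\pi)^{d/2}\theta^d\gamma(\theta)^n .$$

Throughout, $0<\tau\le n^{-10}$.

**Lemma 3.1.** *Let $\mathcal A$ be an affine subspace of dimension at most $L$ that meets the unit ball, where $L\geq1$. Suppose $\operatorname{span}(\mathcal A,\mathbf 1)$ is spread. Let $\mathcal S$ be the set of $s\ge0$ with exactly $d$ zeros, $\mathbf 1\cdot s\le4n$ and $\operatorname{dist}(s,\mathcal A)\ge\tau^2$. For $0\le f\le1$,*

$$\int_{\mathcal S}\frac{f(s)\,ds}{\operatorname{dist}(s,\mathcal A)^k}\le\tau^{-CL}\Big(\frac ek\Big)^{k/2}(2\pi)^{n/2}\theta^d\gamma(\theta)^n\Big(\sup_{\varrho>0}\big(\mathbb Ef(\varrho s^0)\big)^c+e^{-cn}\Big).$$

*Without spreadness, this holds with the last factor replaced by $1$.*

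*Proof.* Choose $\sigma$ in a grid so that $k\le\operatorname{dist}(s,\mathcal A)^2/\sigma^2\le k+1$. Choose $m$ in a net of $\mathcal A/\sigma$, within distance $1$ of the projection of $s/\sigma$. There are at most $\tau^{-CL}$ choices. In the variable $\bar s=s/\sigma$, each contributes at most

$$C(e/k)^{k/2}(2\pi)^{n/2}\theta^d\int f(\sigma\bar s)\prod_i\varphi(\bar s_i-m_i).$$

Here each coordinate is integrated against Lebesgue measure on $(0,\infty)$ plus an atom of mass $1/\theta$ at zero. For $f=1$ the integral is $\prod\gamma(m_i)$.

Since $\gamma'(m)=\varphi(m)(1-m/\theta)$, the function $\gamma$ has a nondegenerate global maximum at $\theta$. This proves the last assertion. For $v=m-\theta\mathbf 1$, spreadness gives

$$\prod_i\gamma(m_i)\le\gamma(\theta)^ne^{-c\min(|v|^2,n)}.\tag{5}$$

This settles the case $|v|^2\ge n$. Otherwise, apply Hölder's inequality to the identity

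$$\varphi(\bar s_i-m_i)=\varphi(\bar s_i-\theta)^\eta\,\varphi\big(\bar s_i-\theta-\tfrac{v_i}{1-\eta}\big)^{1-\eta}e^{\eta v_i^2/(2-2\eta)}.$$

For a small constant $\eta$, the exponential is absorbed by (5) applied to $v/(1-\eta)$. What remains is $\gamma(\theta)^n(\mathbb Ef(\sigma\theta s^0))^\eta$. ∎

We now solve two nearby linear programs at once. By complementary slackness, an optimal primal-dual pair for a point $x$ and a cost vector is encoded by $z=\lambda-s$. Here $\lambda=z_+$ and $s=z_-$, we have $\Pi\lambda=x$, and $s$ equals the cost vector modulo $E$.

Fix $\epsilon\in N$ with $|\epsilon|\le2\log^3n$. An *experiment* draws $x\sim\mu$ and six independent standard Gaussian vectors $g_j,g_j^\circ$, for $j=1,2,3$. It fails if one of them is longer than $2\sqrt n$. Otherwise put $e_j=\tau g_j+\tau^{10}g^\circ_j$. Let

$$z\text{ solve }(x,\ \mathbf 1+e_1),\qquad \tilde z\text{ solve }(x+\Pi e_3,\ \mathbf 1-\epsilon+e_1+e_2).$$

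The *outcome* is $(z,\tilde z,g_1,g_2,g_3)$. A *short* experiment computes only $z$. Write $\Delta\lambda=\tilde\lambda-\lambda$ and $\Delta s=\tilde s-s$, and set

$$v_1=s-\mathbf 1-\tau g_1,\qquad v_2=\Delta s+\epsilon-\tau g_2,\qquad v_3=\Delta\lambda-\tau g_3 .$$

A *frame* is a subspace $\mathcal L=\mathcal U\oplus\mathcal W$ of dimension $O(\sqrt n)$, with $\mathcal U\subset E$ and $\mathbf 1,\epsilon\in\mathcal W\subset E^\perp$. It records what has been revealed about $E$. Let $r_1,r_2,r_3$ be the distances of $v_1,v_2,v_3$ from $\mathcal U+\mathbb R\mathbf 1$, $\mathcal U+\mathbb Rv_1$, $\mathcal W$, respectively. An outcome is *regular* for the frame if:

- **(a)** Both $z$ and $\tilde z$ have $d$ positive and $k$ negative coordinates, and $\ell_1$-norm at most $4n$. Also $|g_j|\le2\sqrt n$ and $r_j\ge\tau^2$.
- **(b)** For some subspace $E_1$ with $\mathcal U\subset E_1\subset\mathcal W^\perp$, the vectors $v_1,v_2$ are within $\tau^9$ of $E_1$, and $v_3$ is within $\tau^9$ of $E_1^\perp$.
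- **(c)** The spaces $\mathcal W$ and $\mathcal U+\mathbb R\mathbf 1+\mathbb Rg_1$ are spread, and $|s|,|\Delta s|,|\Delta\lambda|\le C\sqrt n$.

On $\mathcal K$, for any frame, the outcome is regular with probability $1-e^{-cn}$. Indeed, (b) holds with $E_1=E$. Except with that probability $G(x)\le2d$, and optimality gives

$$\mathbf 1\cdot\Delta\lambda\le\epsilon\cdot\Delta\lambda+n^2\tau(1+|\Delta\lambda|).\tag{6}$$

Together with spreadness, this shows that the second program is bounded and yields the norm bounds. Finally, $r_j<\tau^2$ forces $g_j$ within $\tau$ of one of $2^n$ affine subspaces of codimension at least $cn$ that do not depend on $g_j$.

We compare outcomes with the following *model*. Fix the frame and the $g_j$, and put $\hat{\mathcal L}=\mathcal L+\operatorname{span}(g_1,g_2,g_3)$. The parameters are $\varrho,\omega,\sigma>0$, $m\in\hat{\mathcal L}$ and $m_0\in\mathbb R$. Let $s=\varrho s^0$, and let $\lambda$ have independent standard exponential entries on the zero set $B$ of $s$. Define $\tilde z$ by

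$$\zeta:=\frac{\Delta\lambda}\omega-\frac{\Delta s}\sigma=g+m+m_0s,\tag{7}$$

where $g$ is an independent standard Gaussian vector. In the model the pairs $(z_i,\tilde z_i)$ are independent.

For a regular outcome, let $\omega p$ and $-\sigma q$ be the components of $v_3$ and $v_2$ orthogonal to $\mathcal W$ and $\mathcal U+\mathbb Rv_1$, respectively. Then

$$\begin{aligned}\omega p&=\Delta\lambda-f_3,& f_3&\in\tau g_3+\mathcal W,\\ -\sigma q&=\Delta s+f_2+t_2s,\qquad& f_2&\in\epsilon-t_2\mathbf 1-\tau(g_2+t_2g_1)+\mathcal U.\end{aligned}\tag{8}$$

The parameters *fit* the outcome if $d\le|p|^2\le d+1$, $k\le|q|^2\le k+1$, and $(m,m_0)$ is within $n^{-2}$ of $(f_3/\omega+f_2/\sigma,\ t_2/\sigma)$. In that case $g=p+q+O(1/n)$, and $p\cdot q=o(1)$ by (b).

**Proposition 3.2.** *Start with the frame spanned by $\mathbf 1$ and the projections to $E$ and $E^\perp$ of two fixed vectors in $\mathbf 1^\perp$. Let $\epsilon$ be one of the projections to $E^\perp$. Run $L\le2\sqrt n$ independent experiments on the same $E$. After each, add the projections of its vectors $v_j$ to the frame.*

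*Let $\mathcal B_l$ be a set of outcomes that are regular for the frame preceding the $l$th experiment. It may depend on earlier outcomes and revealed projections. Suppose that, for all $g_j$ and all parameters, the model produces a fitting outcome in $\mathcal B_l$ with probability at most $\mathsf p_l$. Then*

$$\mathbb E\big[(V/V_*)^L\,1\{\text{outcome $l$ lies in $\mathcal B_l$ for all }l\}\big]\le\tau^{-CL^2}\prod_l(\mathsf p_l^c+e^{-cn}).$$

*The same holds for short experiments. For these, if (c) is dropped, the left side is at most $\tau^{-CL^2}$.*

*Proof.* The map $z\mapsto(\Pi\lambda,\Pi^\perp s)$ has Jacobian $J_B=\det\Pi_{BB}$. Given $E$ and the $g_j$, the density of regular pairs $(z,\tilde z)$ is thus at most

$$2V^{-1}e^{-\mathbf 1\cdot\lambda}J_BJ_{\tilde B}\ \phi(\Pi^\perp v_1)\,\phi(\Pi^\perp v_2)\,\phi(\Pi v_3),$$

where $\phi$ is the Gaussian density of scale $\tau^{10}$ on the relevant subspace. We multiply $L$ such expressions and average over $E$ with the outcomes held fixed. Given the revealed projections, $E\cap\mathcal L^\perp$ is uniformly distributed in $\mathcal L^\perp$.

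First condition on the final frame. Since $\Pi\preceq I$, the number $J_B$ is at most the determinant of $\Pi$ compressed to a subspace of $\mathbb R^B\cap\mathcal L^\perp$ of dimension $d-\dim\mathcal L$. That determinant is a product of independent variables $\mathrm{Beta}(\frac{d_0-j}2,\frac{k_0}2)$, $j=0,1,\dots$, where $d_0=d-O(L)$ and $k_0=k-O(L)$. The $j$th moment of $\mathrm{Beta}(a,b)$ is at most $e^{j^2/2a}$ times the $j$th power of its mean. By Hölder's inequality we may therefore replace every Jacobian by $n^{CL}\binom nd^{-1}$.

Now integrate out the experiments in reverse order. Realize the unrevealed part of $E$ by a random rotation of $\mathcal L^\perp$, and reveal the images of $v_1,v_2,v_3$ in turn. Each Gram–Schmidt residual is then uniform on a sphere, whose radius is $r_j(1+O(1/n))$ by (a) and (b).

The projection of a uniform unit vector in dimension $n-O(L)$ to dimension $j-O(L)$, for $j\in\{d,k\}$, has density at most $n^{CL}\binom nd^{1/2}(j/2\pi e)^{j/2}$. Bound $\phi$ by its maximum in the $O(L)$ remaining directions. Up to a factor $\tau^{-CL}$, one experiment then contributes the integral over $\mathcal B_l$ of

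$$e^{-\mathbf 1\cdot\lambda}\tbinom nd^{-1/2}\Big(\frac k{2\pi e}\Big)^{k/2}r_1^{-k}\;\cdot\;(2\pi e)^{-n/2}\Big(\frac{\sqrt k}{r_2}\Big)^k\Big(\frac{\sqrt d}{r_3}\Big)^d .$$

Every regular outcome is fitted by one of $\tau^{-CL}$ grid values of $(\omega,\sigma,m,m_0)$. For that value $|g|^2\le n+C$, so the factor after the dot is at most $C\omega^{-d}\sigma^{-k}\prod_i\varphi(g_i)$. Up to the constant, this is the model density of $\tilde z$ given $z$. Integrate over $\tilde z$ and $\lambda$, and apply Lemma 3.1 with $\mathcal A=\tau g_1+\mathcal U+\mathbb R\mathbf 1$. The constants multiply to $V_*$. ∎

As a first application, two random facets overlap no more than independent vectors would. Superscripts $1,2$ refer to independent points drawn from $\mu$.

**Proposition 3.3.** *We have $(\log(V_*/V))_+\prec1$. Let $n^\eta\le T\le n^{0.9}$. Outside a negligible set of samples, the four quantities*

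$$\xi^1\cdot\xi^2/n,\qquad |B^1\cap B^2|/n-\delta^2,\qquad u^1\cdot u^2,\qquad |u^1|^2-\theta^{-2}\tag{9}$$

*are $O(\sqrt{T/n})$ except on a set of $\mu\otimes\mu$-measure $e^{-cT}$.*

*Proof.* We first check that the noise is harmless. Suppose the optimum $\lambda^\circ$ for the cost $\mathbf 1+\tau^{-1/2}e_1$ uses an index $i$ outside the support of $\lambda(x)$. Then

$$\lambda_i^\circ s_i(x)\le\mathbf 1\cdot\lambda^\circ-G(x)\le n^2\tau^{1/2}.$$

By Lemma 2.4 this has probability at most $n^C\tau^{1/4}+e^{-cn}$. Otherwise the basis is constant, and the slack is affine, along the segment from $\mathbf 1$ to that cost. The experiment then has

$$\lambda=\lambda(x),\qquad |s-s(x)|\le Cn\tau^{1/2}.\tag{10}$$

Run two short experiments with $\tau=e^{-c_1T}$, where $c_1$ is small. Let $\mathcal B_1$ contain all regular outcomes. Let $\mathcal B_2$ contain those for which one of

$$\xi^1\cdot\xi^2,\qquad |B^1\cap B^2|-\delta d,\qquad |\xi^2|^2-k/\theta^2\tag{11}$$

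exceeds $\sqrt{nT}$ in absolute value. Regular outcomes have $|\mathbf 1\cdot s-n|\le1$, which pins $\varrho$ near $1$. Bernstein's inequality therefore gives $\mathsf p_2\le e^{-cT}$. By Proposition 3.2 and (10), for the noiseless quantities,

$$\mathbb P\big(V\ge e^{-c_2T}V_*\text{ and one of (11) exceeds }2\sqrt{nT}\big)\le e^{-cT}.\tag{12}$$

Next we bound $V$ from below. Efron's formula [11, Theorem 1.1] states that

$$\mathbb E\operatorname{vol}(\operatorname{conv}X)=\frac{\pi^{d/2}}{(d/2)!}\,\frac{n!}{d!\,(k-1)!}\int_{\mathbb R}\Phi^{k-1}\varphi^{d+1}.$$

We have $d!\operatorname{vol}(\operatorname{conv}X)=V\sqrt{\det S}$ and $\mathbb E\det S\le n!/k!$. Restricting the integral to $[\theta,\theta+1/n]$ gives $\mathbb EV\ge n^{-C}V_*$. The last assertion of Proposition 3.2, with $\tau=n^{-10}$, gives $\mathbb EV^2\le n^CV_*^2$. By the Paley–Zygmund inequality, $V\ge n^{-C}V_*$ with probability at least $n^{-C}$.

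Let $f$ be $\log(V/V_*)$ truncated to $[-c_2T,0]$. Under an infinitesimal rotation $A$ of $\mathbf 1^\perp$, the derivative of $\log V$ is $\pm\int\xi^TA\lambda\,d\mu$. Here $\lambda$ may be replaced by $1_B-\delta\mathbf 1$, so

$$|\nabla\log V|^2\le\iint(\xi^1\cdot\xi^2)\big(|B^1\cap B^2|-\delta d\big)\,d\mu\,d\mu .$$

For $j=\sqrt T$, (12) yields $\|\nabla f\|_{L^j}\le C\sqrt{nT}$. The log-Sobolev inequality on $SO(n-1)$ implies $\|f-\mathbb Ef\|_{L^j}\le C\sqrt{j/n}\,\|\nabla f\|_{L^j}$; see [1, 13]. The right side is at most $CT^{3/4}$. The previous paragraph now gives $|\mathbb Ef|\le CT^{3/4}$. Hence $\{f=-c_2T\}$ is negligible, which proves the first claim.

Finally, given $E$ and $\xi=X^Tu$, the ratio $|\xi|^2/|u|^2$ is $\chi^2_k$-distributed. Applying this to $\xi^1$ and $\xi^1\pm\xi^2$ takes us from (12) to (9). ∎

## 4 The Secondary Polytope is Round

The heights chosen by the estimator depend on the sample, so we must control all cost perturbations simultaneously. This is possible because a perturbation of length one exchanges about $n^{2/3}$ vertices of a facet. The response is therefore highly concentrated, and $\sqrt n$ experiments suffice to beat a union bound.

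**Lemma 4.1.** *Outside a negligible set of samples, the following holds for all $\epsilon,b\in N$ with*

$$|b|=1,\qquad\|b\|_\infty\le n^{-0.49},\qquad|\epsilon|\le\log^3n,\qquad|b\cdot\epsilon|\ge\log^{-3}n .$$

*For all $x$ outside a set of $\mu$-measure $e^{-n^c}$, some vector $\lambda(x)+\Delta\lambda\geq0$ projects to $x$, minimizes the cost $\mathbf 1-\epsilon$ up to $1/n$, and has these properties, where $Q=\epsilon\cdot\Delta\lambda$.*

*(i) We have $b\cdot\Delta\lambda=(\kappa+o(1))\,b\cdot\epsilon$.*

*(ii) If $|\epsilon|\le1$ and $Q\log n\le1$, then some vector $f$ with at most $n^{0.9}$ nonzero entries satisfies*

$$\operatorname{dist}(\epsilon-f,\bar E)^2+\sum_{i:\,\lambda_i>C_1}f_i^2\le CQ\log n+o(1),$$

*where $C_1$ is a constant.*

*Proof.* Put $\tau=e^{-n^{0.01}}$ and $H=n^{0.6}$. Let the initial frame contain $\epsilon$ and $b$. Except with negligible probability, an experiment has two further properties:

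- $\|g_3\|_\infty\le n^{0.01}$, $|g_3|\ge\sqrt n/2$, and the projection of $g_3$ to $\mathcal W$ has length at most $n^{0.3}$.
- At most $2n^{5/6}$ positive coordinates of $\tilde\lambda$ are below $n^{-1/6}$. This follows from (6) and Lemma 2.4(ii) with $A=n^{0.51}$.

Let $\mathcal B$ be the set of regular outcomes with these properties that violate (i), or violate (ii) with $\mathcal U+\mathbb R\mathbf 1$ in place of $\bar E$. We show that the model produces a fitting outcome in $\mathcal B$ with probability at most $e^{-cH}$.

*Step 1: Typical behavior in the model.* As before, we may assume $\varrho=1+o(1)$. Since $\dim\hat{\mathcal L}\cdot\log n=o(H)$, standard tail bounds and nets in $\hat{\mathcal L}$ give the following, except with probability $e^{-cH}$.

1. At most $Cn^{5/6}$ positive coordinates of $s$ are below $n^{-1/6}$, and $|b\cdot s|\le\sqrt H$.
2. For all $f\in\hat{\mathcal L}$, we have $|b_B\cdot f_B-\delta\,b\cdot f|\le n^{-0.1}|f|$. The same holds with $g_3/|g_3|$ in place of $b$.
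3. For each unit vector $f\in\hat{\mathcal L}$ there is a set $I$ with $|I|\le n^{0.9}$, such that $|f_i|\le2n^{-0.45}$ off $I$ and $|f_{B\setminus I}|^2=\delta|f_{I^c}|^2+O(n^{-0.1})$.
4. For every index set $\mathcal C$, the projection of $g$ to $1_B\hat{\mathcal L}+1_{B^c}\hat{\mathcal L}+\mathbb R^{\mathcal C}$ has squared length at most $C(H+|\mathcal C|\log n)$.

Let $\mathcal C$ be the set where $z$ and $\tilde z$ differ in sign. Equally many indices, say $M$, leave and enter the basis. Near-orthogonality of $v_2$ and $v_3$ gives

$$\sum_{i\in\mathcal C}|z_i\tilde z_i|=-\Delta\lambda\cdot\Delta s=Q+O(n^C\tau).\tag{13}$$

We have $Q\le C\sqrt n\log^3n$, and all but $Cn^{5/6}$ entering indices contribute at least $n^{-1/3}$. Hence $|\mathcal C|\le n^{0.84}$, and $|b_{\mathcal C}|\le n^{-0.07}$. Property 3 now gives, for $f\in\hat{\mathcal L}$,

$$\min\big(|f_{B\setminus\mathcal C}|^2,\,|f_{B^c\setminus\mathcal C}|^2\big)\ge c|f_{I^c}|^2-n^{-0.05}|f|^2.\tag{14}$$

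If $f$ lies in a spread subspace, the right side is at least $c|f|^2$.

*Step 2: The drift is small.* Put $y=1_{B^c}p+1_Bq$. Then $|y|^2=y\cdot(p+q)-p\cdot q$. By (8), $y$ equals $-f_3/\omega$ on $B^c\setminus\mathcal C$ and $-f_2/\sigma$ on $B\setminus\mathcal C$. Thus $y$ lies in the subspace in property 4. Since $p+q=g+O(1/n)$, we get $|y|\le\Lambda:=C\sqrt{H+M\log n}$. Therefore

$$|(f_2)_{B\setminus\mathcal C}|\le\sigma\Lambda,\qquad|(f_3)_{B^c\setminus\mathcal C}|\le\omega\Lambda.\tag{15}$$

Spreadness of $\mathcal U+\mathbb R\mathbf 1$ and (14) imply $|f_2|+\sqrt n|t_2|\le C(|\epsilon|+\sigma\Lambda)$. Pair the first vector in (15) with $b$, which is orthogonal to $\mathcal U+\mathbb R\mathbf 1$. Property 2 gives

$$\log^{-3}n\le|b\cdot\epsilon|\le C\sigma\Lambda.\tag{16}$$

Likewise $|f_3|\le C(\tau|g_3|+\omega\Lambda)$. Pairing with $g_3/|g_3|$ gives $\tau|g_3|\le C\omega\Lambda$. Hence

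$$|f_3|\le C\omega\Lambda,\qquad|m|+\sqrt n|m_0|\le C(\Lambda+|\epsilon|/\sigma)\le C\Lambda\log^6n\le n^{0.43}.\tag{17}$$

*Step 3: Counting exchanges.* We may now restrict to parameters with $|m|+\sqrt n|m_0|\le n^{0.43}$ and, by regularity, $\omega,\sigma\le C$. The numbers of leaving and entering indices are sums of independent indicators. Except with probability $e^{-cH}$, each differs from its mean by at most $C(\sqrt{H\cdot\text{mean}}+H)$.

By (7), the two means have order $n\omega$ and $n\sigma$, so $\omega,\sigma\to0$. The density of $z_i$ at $0^+$ is $\delta$, and at $0^-$ it is $(1-\delta)\kappa/\varrho$. Since $\|m\|_1=o(n)$, the means are asymptotic to

$$\delta n\omega/\sqrt{2\pi}\qquad\text{and}\qquad(1-\delta)\kappa n\sigma/\sqrt{2\pi}.$$

By (16), $\sigma^2(H+n\sigma)\ge c\log^{-7}n$. This forces $n\sigma\ge n^{0.66}$, which is much larger than $H$. Both counts equal $M$, so

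$$M\asymp n\sigma,\qquad\Lambda\ge n^{0.33},\qquad\delta\omega=(1+o(1))(1-\delta)\kappa\sigma.\tag{18}$$

Similarly, at least $cM$ indices have $\omega\le\lambda_i\le2\omega$ and $\tilde s_i\ge\sigma$. Thus (13) gives

$$\sigma^2\Lambda^2\le CQ\log n.\tag{19}$$

Also $Q=\epsilon\cdot f_3\le C\omega\Lambda\log^3n$, because $p\perp\epsilon$. Hence $\sigma\Lambda\le C\log^4n$.

*Step 4: The response.* The vector $\Delta\lambda/\omega-1_B\zeta$ is supported on $\mathcal C$, and its entries are bounded by $|\zeta_i|$. Properties 1, 2 and 4, with (17) and (18), give

$$b\cdot\Delta\lambda/\omega=\delta\,b\cdot\zeta+O(n^{-0.02}\Lambda).$$

Moreover $b\cdot\Delta s=-b\cdot\epsilon+O(n\tau)$. Substituting the definition of $\zeta$, we obtain

$$(1-\delta)\,b\cdot\Delta\lambda=\delta(\omega/\sigma)\,b\cdot\epsilon+O(n^{-0.01}).$$

By (18), this is (i).

Under the hypotheses of (ii), both $\sigma\Lambda$ and $|f_2|$ are bounded. Take $f=1_If_2$, with $I$ from property 3. By (14) and (15), $|f_2-f|^2\le C\sigma^2\Lambda^2+o(1)$. Each $i\in B\cap\mathcal C$ has $\lambda_i\le\omega|\zeta_i|\le C_1$. So (ii) follows from (15) and (19). This proves the claim about $\mathcal B$.

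*Step 5: Uniformity.* Apply Proposition 3.2 with $L=\lceil\sqrt n\rceil$. Consider samples in $\mathcal K$ with $V\ge e^{-\sqrt n}V_*$ for which an experiment violates (i) or (ii) with probability at least $e^{-n^c}$, where $c$ is small. For such a sample, all $L$ outcomes lie in their sets $\mathcal B$ with probability at least $e^{-2Ln^c}$. These samples therefore have probability at most

$$\exp(CL\sqrt n+CL^2n^{0.01}-cLH)\le\exp(-cn^{1.1}).$$

Take a union bound over $n^{-10}$-nets for the two fixed vectors, which have $e^{O(n\log n)}$ points. Rounding to the nets changes only constants and error terms. Finally, (10) identifies $\lambda$ with $\lambda(x)$, and replacing $\tilde\lambda$ by $\tilde\lambda-e_3+\|e_3\|_\infty\mathbf 1$ makes it project to $x$. ∎

*Proof of Theorem 2.3.* Let $t=d-G(x)$ be the depth of $x$ in $P$. Given the direction of $x$, its density under a mild law is proportional to $(1-t/d)^{d-1}e^{o(1)t}$. Thus $t$ is asymptotically standard exponential, with exponential tails. Under $\mu$ we have $G/d-1\prec n^{-1/2}$. By homogeneity and mildness, Lemma 4.1 applies to points drawn from the mild law, with $\Delta\lambda$ chosen homogeneously along rays.

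Define the convex function

$$D(\epsilon)=\max\{(\epsilon-\mathbf 1)\cdot(\lambda^\circ-\lambda(x)):\ \lambda^\circ\ge0,\ \Pi\lambda^\circ=x\}.$$

It is nonnegative, and $D(0)=0$. Linear programming duality gives

$$h_y(x)-y\cdot\lambda(x)=\inf_{\eta>0}\frac{t+D(\eta y)}\eta.\tag{20}$$

Suppose $b\cdot y=1$ and $|y|\le\log^2n$, and fix $\eta$. The vectors $\Delta\lambda$ in Lemma 4.1 are approximate subgradients of $D$. By (i), the function $a\mapsto D(\eta(y-b)+ab)$ has approximate slope $\kappa a$ at each fixed $a>0$. Summing over a fine partition of $[0,\eta]$ gives

$$D(\eta y)\ge\kappa\eta^2/2-o(1),\qquad D(\eta b)=\kappa\eta^2/2+o(1).$$

Since $D(\eta y)/\eta$ increases with $\eta$, a finite grid of values of $\eta$ controls the infimum in (20). That infimum is at least $\sqrt{2\kappa t}-o(1)$ in probability. For $y=b$ it equals $\sqrt{2\kappa t}+o(1)$, and it is at most $t+\kappa$ outside a negligible set. As $\int_0^\infty\sqrt{2\kappa t}\,e^{-t}dt=r$, this proves the first assertion. It also proves the second when $|b\cdot y|\ge|y|/\log^2n$.

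Now let $|y|=1$ and $|b\cdot y|\ge\log^{-3}n$, and apply Lemma 4.1 with $\epsilon=y$. Since $\mathbf 1\cdot\Delta\lambda\le Q+1/n$, moving along $\Delta\lambda$ shows that $h_y-y\cdot\lambda\ge\min(Q,t)-1/n$. So the mean $\eta$ of $Q^*=\min(1,Q_+\log n)$ is at most $CF(y)\log n+o(1)$.

Suppose $\eta$ is small. Choose a point with $Q^*\le2\eta$, and let $f^0$ be its vector from (ii). Spreadness of $\bar E$ implies $|f|\le C\operatorname{dist}(f,\bar E)$ for every $f$ with $o(n)$ nonzero entries. Hence $1/2\le|f^0|\le C$. Applying the same inequality to $f-f^0$ shows that, outside a negligible set of points,

$$\sum_{i:\,\lambda_i>C_1}(f^0_i)^2\le C(Q^*+\eta)+o(1).$$

By mildness the left side has mean at least $c$. Thus $\eta\ge c$, and $F(y)\ge c/\log n$.

For the remaining unit vectors $y$, use $F(y)\ge F(y+ab)-aF(b)$ with $a=\log^{-2}n$. This proves the third assertion, which implies the remaining case of the second. ∎

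**Example 4.2.** Here is a consistency check on the radius. For the uniform law and a unit vector $y\in N$, the width $F(y)+F(-y)$ equals $\frac d{d+1}V(E+\mathbb Ry)/V(E)$. Increasing $d$ by one multiplies $V_*$ by approximately $\theta\sqrt{2\pi\delta/(1-\delta)}$. This is exactly $2r$.

## 5 The Center

We now locate the mean of $\lambda$. Let $\ell_i=\Pi_{ii}-\delta$ be the centered leverage scores, and put

$$\beta_1=\frac{1-\delta+\theta^2}{2(1-\delta)},\quad\beta_2=\delta(2-\delta+\theta^2),\quad q=dw-\delta\mathbf 1-\beta_1\ell,\quad a^*=S^{-1}Xq/\beta_2 .$$

For $a\in\mathbb R^d$ let $\epsilon=X^Ta$. Let $\mu_a$ be the law proportional to $e^{\epsilon\cdot x}\mu$, and write $\langle\cdot\rangle$ for its averages. Given $B$, the $\lambda_i$ are now independent exponentials with means $1/(1-\epsilon_i)$. Integration by parts gives

$$\langle u\rangle=a,\qquad\operatorname{Cov}(u,X\lambda)=I.\tag{21}$$

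Delete the $i$th point, keeping the other entries of $dw-\delta\mathbf 1$. Only the bound $n^{-1/2+o(1)}$ on these entries is needed until the proof of Theorem 2.2. We have $S=S'+(1-1/n)\hat x\hat x^T$, and outside a negligible event both matrices have eigenvalues of order $n$. The Sherman–Morrison formula and Gaussian concentration give, for $j\ne i$,

$$\ell_i,\Pi_{ij}\prec n^{-1/2},\quad\ell_j-\ell_j'\prec n^{-1},\quad\hat x^TS'^{-1}\hat x=\frac\delta{1-\delta}+\frac{\ell_i}{(1-\delta)^2}+O_\prec(n^{-1}).\tag{22}$$

It follows that $|Xq-X'q'|\prec1$ and $|(S^{-1}-S'^{-1})X'q'|\prec n^{-1}$. Hence

$$|a^*-a^{*\prime}|\prec n^{-1},\qquad|a^*|\prec n^{-1/2},\qquad\|\Pi q\|_\infty\prec n^{-1/2}.\tag{23}$$

We work first with $a=a^*+g/n$, where $g$ is an independent standard Gaussian vector in $\mathbb R^d$. By (23), the laws of $(X,a)$ and $(X,a^{*\prime}+g/n)$ have log-likelihood ratio $\prec1$. They therefore have the same negligible events. This has two consequences. In proving $\prec$-estimates we may treat $\hat x$ as independent of $(X',a)$. Also, each such estimate proved for $(X,a)$ holds for $(X',a)$.

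**Proposition 5.1.** *For this random $a$ the following hold.*

*(i) For every fixed real $j$, we have $\log\int e^{j\epsilon\cdot x}d\mu\prec1$ and $\mu_{ja}(i\in B)-\delta\prec n^{-1/2}$.*

*(ii) The operator norm of $\langle(\lambda-\delta\mathbf 1)(\lambda-\delta\mathbf 1)^T\rangle$ is $\prec n^{1/4}$.*

*(iii) We have $\langle\lambda\rangle=\delta\mathbf 1+\beta_1\ell+\beta_2\epsilon+O_\prec(n^{-1/4})$.*

The proof uses Hermite expansions in $\hat x$. Let $\psi$ be a linear combination of $1_{t<1}$ and $(1-t)_+$. Let $\upsilon=\frac n{n-1}|u'|^2$ be the variance of $t=u'\cdot\hat x$. Let $\psi_l(\upsilon)$ be the $l$th derivative of $m\mapsto\mathbb E\psi(N(m,\upsilon))$ at zero, and abbreviate $\psi_l=\psi_l(\theta^{-2})$. The expansion begins

$$\psi(t)=\psi_0(\upsilon)+\psi_1(\upsilon)\,t+\tfrac12\psi_2(\upsilon)(t^2-\upsilon)+\cdots.$$

**Lemma 5.2.** *Suppose the quantities (9) are $\prec\sqrt{T/n}$ under $\mu_a'\otimes\mu_a'$, where $1\le T\le\sqrt n$. Let $\Psi$ be a polynomially bounded vector-valued function of the facet, determined by $(X',a)$, with $\Psi^1\cdot\Psi^2\prec A^2$ and $A\ge1/n$. For fixed $l$, the part of $\langle\Psi\psi(t)\rangle'$ of degree at least $l$ is $\prec A(T/n)^{l/4}$. Replacing $\psi_l(\upsilon)$ by $\psi_l$ changes the term of degree $l$ by $O_\prec(A(T/n)^{1/2+l/4})$.*

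*Proof.* The squared $L^2$-norm of the term of degree $l$ is the average over two facets of

$$(\Psi^1\cdot\Psi^2)\,\hat\psi_l^1\hat\psi_l^2\cos^l\angle(u'^1,u'^2),$$

where the normalized Hermite coefficients satisfy $\sum_l\hat\psi_l^{\,2}\le C(1+\upsilon)$. Let the exceptional pairs have mass $e^{-n^{2c}}$. Degrees above $n^c$ then have total $L^2$-norm at most $e^{-n^c}$, and Markov's inequality handles them. For lower degrees, Gaussian hypercontractivity bounds the $L^j$-norm by $j^{l/2}$ times the $L^2$-norm. Take $j=n^\eta$ and sum the geometric series. The last assertion follows in the same way, since $\psi_l(\upsilon)-\psi_l\prec\sqrt{T/n}$. ∎

*Proof of Proposition 5.1.* The weight of $B$ under $\mu_a$ is proportional to $|\det X_B|\prod_{j\in B}(1-\epsilon_j)^{-1}$. We have $\epsilon_j=\epsilon'_j-a\cdot\hat x/n$ and $\|\epsilon\|_\infty\prec n^{-1/2}$. Thus (4) gives, for any function $\Psi$ of the facet,

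$$\langle\Psi1_{i\notin B}\rangle=Z_i\big\langle\Psi1_{t<1}(1+O_\prec(n^{-1}))\big\rangle',\qquad Z_i=\frac{1-\epsilon_i}{\langle(1-t)_+\rangle'}.\tag{24}$$

The value of $Z_i$ comes from taking $\Psi=s_i$ and using (21).

*Part (i).* Suppose $K(j)=\log\int e^{j\epsilon\cdot x}d\mu\prec T$ for every fixed $j$. Conditioning on $B$ shows that this holds for $T=\sqrt n$. By Proposition 3.3 and Cauchy–Schwarz, the hypothesis of Lemma 5.2 holds for each $\mu'_{ja}$.

Apply that lemma with $\Psi=1$, noting that $\langle t\rangle'=ja\cdot\hat x\prec n^{-1/2}$. Then (24) and (2) give $\mu_{ja}(i\in B)-\delta\prec\sqrt{T/n}$. Since $\epsilon\perp\mathbf 1$, we get $K'(j)\prec\sqrt T$. By convexity $K(j)\prec\sqrt T$. Iterating this improvement proves (i). From now on $T=1$, and $Z_i$ is bounded.

*Part (ii).* Take $\Psi=u'-a$, which has mean zero and $A=n^{-1/4}$. Take $\psi=1_{t<1}-\kappa(1-t)_+$, which has $\psi_1=0$. Lemma 5.2 and (24) give

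$$\operatorname{Cov}(u,\,1_{i\in B}-\kappa\xi_i)\prec n^{-3/4}.$$

Hence $\operatorname{Cov}(u,1_B)=\kappa\operatorname{Cov}(u)X+O_\prec(n^{-1/4})$. By (9), $|\operatorname{Cov}(u,1_B)|\prec1$, so replacing $1_B$ by $\lambda$ changes this matrix by $O_\prec(n^{-1/2})$. Multiplying by $X^TS^{-1}$ and using (21), we find

$$\kappa\operatorname{Cov}(u)=S^{-1}+O_\prec(n^{-3/4}),\qquad\operatorname{Cov}(u,1_B)=S^{-1}X+O_\prec(n^{-1/4}).\tag{25}$$

Next let $\Psi$ be $1_B-\delta\mathbf 1$ without its $i$th entry, so $A=n^{1/4}$. Take $\psi=1_{t<1}-(1-\delta)(1-t)_+$, which has $\psi_0=0$. Lemma 5.2 and (25) for $X'$ give

$$\langle\Psi\psi(t)\rangle'=\psi_1X'^TS'^{-1}\hat x+O_\prec(n^{-1/4}).$$

Up to the same error, this is a bounded multiple of the off-diagonal part of the $i$th column of $\Pi$. By (24), the matrix $\langle(1_B-\delta\mathbf 1)(1_{B^c}-(1-\delta)s)^T\rangle$ has operator norm $\prec n^{1/4}$. Now

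$$1_{B^c}-(1-\delta)s=(1-\delta)\xi-(1_B-\delta\mathbf 1),$$

and $\langle(1_B-\delta\mathbf 1)\xi^T\rangle=\Pi+O_\prec(n^{1/4})$ by (25). This proves (ii) for $1_B$. Conditional independence of the $\lambda_i$ gives it for $\lambda$.

*Part (iii).* Put $\upsilon_i=\langle t^2\rangle'$. Use Lemma 5.2 with $\Psi=1$ through degree two, together with $\partial_\upsilon\psi_0=\psi_2/2$. This gives

$$\langle\psi(t)\rangle'=\psi_0+\psi_1\epsilon_i+\tfrac12\psi_2(\upsilon_i-\theta^{-2})+O_\prec(n^{-3/4}).$$

To this accuracy $t$ behaves like $N(\epsilon_i,\upsilon_i)$. By (24), $\mu_a(i\in B)$ is then the first expression in (2), evaluated at $(1-\epsilon_i)/\sqrt{\upsilon_i}$ in place of $\theta$. Since $\theta\,d\delta/d\theta=-\delta(1-\delta+\theta^2)$,

$$\mu_a(i\in B)=\delta+\delta(1-\delta+\theta^2)\Big(\epsilon_i+\frac{\theta^2\upsilon_i-1}2\Big)+O_\prec(n^{-3/4}).\tag{26}$$

By (25) for $X'$ and concentration of Gaussian quadratic forms,

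$$\upsilon_i=\kappa^{-1}\big(\hat x^TS'^{-1}\hat x-\operatorname{tr}S^{-1}\big)+\langle|u'|^2\rangle'+O_\prec(n^{-3/4}).$$

The term $\langle|u'|^2\rangle'$ barely depends on $i$. To see this, apply Lemma 5.2 and (24) with $\Psi=|u'|^2-\langle|u'|^2\rangle'$ and $\psi=(1-t)_+$. They give

$$\langle|u'|^2\rangle'=\langle|u|^2\rangle-\frac{\operatorname{Cov}(|u|^2,\xi_i)}{1-\epsilon_i}+O_\prec(n^{-3/4}).$$

By (9), the vector $\operatorname{Cov}(|u|^2,\xi)$ has squared length $\prec n^{-1/2}$. So, by (22), the vector $(\upsilon_i)$ equals $\ell/(\kappa(1-\delta)^2)$ plus a multiple of $\mathbf 1$, up to $O_\prec(n^{-1/4})$.

Insert this into (26). The multiple of $\mathbf 1$ is determined by $|B|=d$ and $\ell,\epsilon\perp\mathbf 1$. Dividing by $1-\epsilon_i$ yields (iii). ∎

*Proof of Theorem 2.2.* We pass from $\mu_a$ to $\rho$ in three steps. By (ii) and Cauchy–Schwarz, multiplying the density by $1+O_\prec(\eta)$ changes the mean of $\lambda$ by $O_\prec(\eta n^{1/8})$.

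*Step 1: Removing the noise.* Applying (i) to $g$ and $-g$ shows that $\log\int e^{ja^*\cdot X\lambda}d\mu\prec1$. Thus $\mu$, $\mu_a$ and $\mu_{a^*}$ have the same negligible events.

Klartag [12] proved that the Poincaré constant of a log-concave law on $\mathbb R^d$ is at most $C\log d$ times the operator norm of its covariance. A Poincaré inequality implies exponential concentration of Lipschitz functions. The function $|X\lambda|/n$ is $Cn^{-1/2}$-Lipschitz in $x$. By (ii), it therefore equals a bounded constant up to $O_\prec(n^{-3/8})$.

Given $X$, let $\mathcal G$ be the set of $g$ for which Proposition 5.1 holds with factors $n^\eta$, where $\eta$ is arbitrarily small. Let $\bar\mu$ be proportional to $\mathbb E_g[1_{\mathcal G}\,e^{a\cdot X\lambda}]\,\mu$. This is a mixture of the laws $\mu_a$. By (i), its mixing law has relative entropy $O(n^\eta)$ with respect to the Gaussian, so $g$ has mean $O(n^\eta)$ under it. Hence $\bar\mu$ satisfies (ii), and it satisfies (iii) with $\epsilon^*=X^Ta^*$.

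The density of $\bar\mu$ with respect to $\mu_{a^*}$ is proportional to

$$e^{|X\lambda|^2/2n^2}\,\mathbb P_g(g+X\lambda/n\in\mathcal G).$$

After normalization this is $1+O_\prec(n^{-3/8})$. It follows that $\mu_{a^*}$ satisfies (ii), and that $\mu_{a^*}(i\in B)=\delta+o(1)$. Since $\beta_2\epsilon^*=\Pi q$, we also have

$$\int\lambda\,d\mu_{a^*}=dw-\Pi^\perp q+O_\prec(n^{-1/4}).\tag{27}$$

*Step 2: Passing to the polytope.* Let $\rho^*$ have density proportional to $e^{\epsilon^*\cdot x}$ on $P$. Put $Y=d\,\epsilon^*\cdot x/G(x)$. Relative to $\mu$, the direction of $x$ has densities proportional to

$$(1-Y/d)^{-d}\ \text{ under }\mu_{a^*},\qquad\int_0^1d\,\varrho^{d-1}e^{\varrho Y}\,\mathrm d\varrho\ \text{ under }\rho^*.$$

The second is at most twice the first. Thus $Y\prec1$ under both laws, and the ratio of the densities is $1+O_\prec(1/n)$. Under either law, given the direction, $G/d$ has mean $1+O_\prec(1/n)$ and variance $O_\prec(1/n)$. Since $|\lambda|\prec\sqrt n$, both (ii) and (27) hold for $\rho^*$.

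For a unit vector $v\in E$, the variance of $v\cdot x$ under $\mu_{a^*}$ is at least $c\sum_iv_i^2\,\mu_{a^*}(i\in B)\ge c$. The same comparison transfers this bound to $\rho^*$.

*Step 3: Matching the mean.* The law $\rho$ is proportional to $e^{v\cdot x}\rho^*$, where $v\in E$ minimizes the convex function $\log\int e^{v\cdot(x-d\Pi w)}d\rho^*$. Let $\|v\|$ be the standard deviation of $v\cdot x$ under $\rho^*$. Log-concave variables have exponential tails. By (27), for small $\|v\|$ this function equals

$$\tfrac12\|v\|^2+O(\|v\|^3)+O_\prec(n^{-1/4}\|v\|).$$

Its minimizer thus has $\|v\|\prec n^{-1/4}$, and $d\rho/d\rho^*=1+O_\prec(n^{-1/4})$. Together with the previous steps, this shows that $\rho$ is mild and that

$$\Gamma=\Pi^\perp q+O_\prec(n^{-1/8}).$$

Put $R=|\Pi^\perp q|$ and $b=\Pi^\perp q/R$. By (22) and (23), $\|\Pi^\perp q\|_\infty\prec n^{-1/2}$. It remains to evaluate $R$. Its gradient under rotations of $E$ is $O(1+|q|)$, so its variance is $O(1/n)$ by the Poincaré inequality. We therefore only need $\mathbb ER^2$.

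The vector $dw-\delta\mathbf 1$ contributes $(1-\delta)\delta^2\nu+o(1)$. The cross term has mean zero by exchangeability. Since $\frac n{n-1}\Pi_{ii}$ is $\mathrm{Beta}(\frac d2,\frac{k-1}2)$, we have $\mathbb E|\ell|^2=2\delta(1-\delta)+o(1)$.

Finally, the reflection $\hat x\mapsto-\hat x$ fixes $\ell_i$, reverses the sign of $\Pi_{ij}+\Pi_{ii}/(n-1)$, and changes $\ell_j$ by $O_\prec(n^{-3/2})$. Since $\sum_j\ell_j=0$, this gives $\mathbb E\sum_{i\ne j}\ell_i\Pi_{ij}\ell_j=o(1)$. Hence $\mathbb E|\Pi^\perp\ell|^2=2\delta(1-\delta)^2+o(1)$. Multiplying by $\beta_1^2$ gives the stated value of $R^2$. ∎

## 6 The Threshold

We can now compare the distance $R$ with the radius $r$.

*Proof of Theorem 1.3.* Since $r^2=\pi\delta\theta^2/(2-2\delta)$, inequality (3) says that $R<r$ in the limit. In that case, Theorems 2.2 and 2.3 show that, with probability tending to one, every $y\in N$ satisfies

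$$\Gamma\cdot y\le R\,|b\cdot y|+n^{-1/9}|y|\le(R/r+o(1))\,F(y)\le F(y).$$

By Proposition 2.1 the estimator is flat. If $R>r$ in the limit, then $\Gamma\cdot b>F(b)$ with probability tending to one, and the estimator is not flat. ∎

*Proof of Theorem 1.2.* For $\nu=0$, inequality (3) reads $\Theta<\pi$, where

$$\Theta=(1-\delta)\Big(\frac{1-\delta+\theta^2}\theta\Big)^2.$$

By (2), both $\alpha=1+\theta\Phi(\theta)/\varphi(\theta)$ and $1-\delta$ increase with $\theta$. The expression in parentheses is the mean of the density proportional to $s\,\varphi(s-\theta)$ on $s>0$, so it also increases. Thus $\Theta$ increases from $0$ to $\infty$ as $\alpha$ runs over $(1,\infty)$. It equals $\pi$ at exactly one point, numerically $\theta\approx1.2235$ and $\alpha_*\approx6.77$. ∎

**Example 6.1.** At $\alpha=2,3,10$, the values of $\Theta$ are about $1.1$, $1.8$ and $3.8$. The experiment in Example 1.1 has $n/d=3$, well inside the flat phase. In [14, Problem 4.7], the face numbers of the optimal subdivision are proposed as test statistics for log-concavity. For Gaussian data with $1<\alpha<\alpha_*$, the number of cells is one with probability tending to one.

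Our theorems do not cover $\alpha=1$, $\alpha=\alpha_*$ or $\alpha=\infty$. Above the threshold they show only that there is more than one cell.

**Problem 6.2.** Determine the width of the critical window, and the number of cells for $\alpha>\alpha_*$.

The displacement $R$ comes from fluctuations of the leverage scores. These depend on the sampling distribution, so we do not expect $\alpha_*$ to be universal.

**Problem 6.3.** Find the threshold for other log-concave distributions. For uniform samples from a ball, does the estimator stay flat for every fixed value of $n/d$?
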